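\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Eopt}{E_{\mathrm{opt}}}
\newcommand{\Esdp}{E_{\mathrm{sdp}}}

\title[Saturation of $\ell^q$-regularization with frames]
{On the saturation of $\ell^q$-regularization with Cauchy wavelet frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Anzengruber et al.\ (2013 {\sl Inverse Problems} {\bf 29} 125002) derived convergence rates for $\ell^q$-regularization, $0<q\le1$, from range conditions on the basis elements, and carried them over to penalties on frame coefficients. For bases these rates reach the linear one. We show that for frames the method itself can saturate. We consider sufficiently oversampled Cauchy wavelet frames in the periodic Hardy space, a quadratic Hilbert space misfit, and forward operators with the mapping properties of an injective elliptic operator of order $-a$. All range conditions hold in this setting. Nevertheless, with an explicit $\gamma>2a$, no nonzero solution has worst-case norm error $o(\delta^{\gamma/(\gamma+a)})$ under any parameter choice, or $o(\delta^{1-a/\gamma})$ under the sequential discrepancy principle. After a slight rescaling of the frame elements, both exponents are attained for the convolution operators in this class, for every $0<q\le1$. For $q=1$ we also construct real frames with unit weights that behave in the same way.
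\end{abstract}

\maketitle

\section{Introduction}

Quadratic Tikhonov regularization of a compact operator equation saturates. Apart from trivial cases, its worst-case error is never $o(\delta^{2/3})$ as the noise level $\delta$ tends to zero, and under the discrepancy principle it is never $o(\delta^{1/2})$ (cf.~\cite{Groetsch,Neubauer}). One attraction of $\ell^q$-penalties with $0<q\le1$ is that they overcome this barrier. If the elements of an orthonormal basis lie in the range of the adjoint of the forward operator, then sparse solutions are recovered at a linear rate, and nearly sparse ones at rates that can come arbitrarily close to it. See Burger, Flemming and Hofmann \cite{BFH} for $q=1$, and Anzengruber, Hofmann and Ramlau \cite{AHR} for $q<1$ and for the verification of the range conditions by Gelfand triples. For $q=1$ these conditions were later weakened \cite{FH} and then removed \cite{FG}. For finitely smoothing operators and smooth wavelet bases, Miller and Hohage \cite{MH} characterized H\"older approximation rates of arbitrarily high order.

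In \cite[Sect.~5.2]{AHR} it is observed that the same error estimates hold when the penalty acts on the coefficients $\langle x,u_k\rangle$ with respect to a frame. For this analysis formulation and $q=1$, Haltmeier \cite{Haltmeier} proved a linear rate under a source condition and restricted injectivity, provided that the solution has finitely many nonzero coefficients (see also \cite[Prop.~3.3]{FrH}). It is familiar from finite dimensions that redundancy limits the number of vanishing coefficients, and that sparsity alone does not predict the performance of the method (cf.~\cite{NDEG,GKM}). These results leave open whether a sharper estimate, or a better notion of solution smoothness, always restores nearly linear rates for frames.

We answer this in the negative, and determine the exact limit, for a classical family of wavelet frames. Section~\ref{sec:prelim} introduces oversampled Cauchy wavelet frames and a class of finitely smoothing operators, and states the main theorem. In Section~\ref{sec:lower} we prove a H\"older-type lower bound along a sequence of noise levels, for every nonzero solution and every parameter choice. The reason for it is that the frame coefficients are samples of an analytic function. Multiplication by $1+\psi$, with $\psi$ small and analytic, preserves all vanishing coefficients, so that the penalty has no kink in infinitely many directions. In Section~\ref{sec:upper} we show that the bound is attained for convolution operators and suitably normalized frames, also for non-convex penalties. Section~\ref{sec:ext} treats real frames without weights for $q=1$. We are not aware of an earlier saturation theorem for $\ell^q$-penalties on frame coefficients with $q\le1$.

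\section{Preliminaries}\label{sec:prelim}

Let $X$ be the Hardy space of $2\pi$-periodic functions $x=\sum_{k\ge1}\hat x_ke_k$, with the orthonormal basis $e_k(t)=e^{\ii kt}$. We use the Sobolev norms
\[
 \|x\|_s^2=\sum_{k\ge1}k^{2s}|\hat x_k|^2,\qquad \|x\|=\|x\|_0,
\]
and write $P_n$ for the orthogonal projection onto the span of $e_1,\dots,e_n$. We consider the equation $Ax=y$ with solution $\xdag\in X$ and noisy data satisfying $\|\yd-y\|\le\delta$. The following assumption holds throughout.

\begin{assumption}\label{ass}
The operator $A$ maps $X$ linearly into a complex Hilbert space $Y$, and there are $a,\underline c,\overline c>0$ such that for all $x\in X$
\begin{itemize}
\item[(a)] $\underline c\,\|x\|_{-a}\le\|Ax\|\le\overline c\,\|x\|_{-a}$,
\item[(b)] $\|A^*Ax\|\le\overline c^{\,2}\|x\|_{-2a}$.
\end{itemize}
\end{assumption}

Item (a) is the Gelfand triple condition of \cite[Sect.~3.1]{AHR}. Both items hold for the restriction to $X$ of an injective elliptic pseudodifferential operator of order $-a$ on the circle. They also hold for every \emph{convolution operator} $Ae_k=s_ke_k$ with $|s_k|\asymp k^{-a}$. Examples are periodic fractional integration and Symm's integral operator on a circle, where $s_k=1/k$. Here $\asymp$ denotes two-sided estimates up to constants, and $c,C$ will denote positive constants that may change from line to line.

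\subsection{Cauchy wavelet frames}

Fix $0<q\le1$, a weight exponent $\beta\ge0$ and a wavelet order $m$ such that
\[
 \lambda:=q(m+\tfrac12)-1-\beta>0.
\]
We put
\begin{equation}\label{eq:gamma}
 b:=a+m,\qquad \gamma:=2b-\lambda .
\end{equation}
Then $\lambda<qm$ and $\gamma>2a+m>b$. For an oversampling factor $K\in\N$, define the nodes
\[
 z_{j,l}=r_j\exp\Big(\frac{2\pi\ii\, l}{K2^j}\Big),\qquad r_j=\exp(-2^{-j}),\qquad j\ge0,\quad 0\le l<K2^j,
\]
and the periodic Cauchy wavelets
\[
 u_{j,l}=c_{j,l}\,2^{-j(m+1/2)}\sum_{k\ge1}k^m\,\overline{z}_{j,l}^{\,k-1}e_k,
\]
with arbitrary normalizing factors $c_{j,l}\in[\frac12,2]$. The regularized solutions $\xad$ are global minimizers of
\begin{equation}\label{eq:Tik}
 T_\alpha^\delta(x)=\tfrac12\|Ax-\yd\|^2+\alpha\Reg(x),\qquad
 \Reg(x)=\sum_{j,l}2^{j\beta}|\langle x,u_{j,l}\rangle|^q .
\end{equation}
This is the functional of \cite[Sect.~5.2]{AHR}, with quadratic misfit and complex scalars.

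To each $x\in X$ we associate the analytic function
\[
 F_x(z)=\sum_{k\ge1}k^m\hat x_kz^{k-1},\qquad |z|<1,
\]
so that $\langle x,u_{j,l}\rangle=c_{j,l}2^{-j(m+1/2)}F_x(z_{j,l})$. Let $\mu_j(f)$ be the mean of a function $f$ over the circle $|z|=r_j$, and $\nu_j(f)$ its mean over the nodes on that circle. With $p_j(z_{j,l}):=c_{j,l}^q$ we have
\begin{equation}\label{eq:R}
 \Reg(x)=K\sum_{j\ge0}2^{-j\lambda}\nu_j\big(p_j|F_x|^q\big).
\end{equation}
By Parseval's identity, for each fixed $s\ge-m$,
\begin{equation}\label{eq:pars}
 \mu_j(|F_x|^2)=\sum_{k\ge1}k^{2m}r_j^{2k-2}|\hat x_k|^2\le C\,4^{j(m+s)}\|x\|_{-s}^2 .
\end{equation}
The next lemma is a standard sampling argument from the theory of Bergman spaces (cf.~\cite{CR}). We include it because its estimates are needed later.

\begin{lemma}\label{lem:frame}
There is $K_0=K_0(m,q,\beta)$ such that for $K\ge K_0$ the system $\{u_{j,l}\}$ is a frame in $X$, and
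\begin{equation}\label{eq:besov}
 \Reg(x)\asymp\sum_{j\ge0}2^{-j\lambda}\mu_j(|F_x|^q),\qquad x\in X.
\end{equation}
Every $x\neq0$ has infinitely many nonzero coefficients $\langle x,u_{j,l}\rangle$.
\end{lemma}

\begin{proof}
For $|z|=r_j$ let $D_j(z)$ be the closed disc of radius $2^{-j}/12$ about $z$, and put $f^*(z)=\max_{D_j(z)}f$. Since $r_{j+1}-r_j\ge2^{-j}/6$, the doubled disc lies in $\{|\zeta|\le r_{j+1}\}$. If $f\ge0$ is continuous and subharmonic in the unit disc, then $f^*(z)$ is at most four times the mean of $f$ over the doubled disc. By Fubini's theorem and the monotonicity of circular means,
\begin{equation}\label{eq:max}
 \mu_j(f^*)\le C\mu_{j+1}(f).
\end{equation}
Let $z'$ be a node of level $j$ nearest to $z$. Then $\nu_j(f)=\int f(z')\,d\mu_j(z)$ and $|z-z'|\le\pi/(K2^j)$. For $K\ge76$ this distance is at most half the radius of $D_j(z)$. In particular,
\begin{equation}\label{eq:up}
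 \nu_j(f)\le C\mu_{j+1}(f).
\end{equation}
For analytic $F$, Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
 |F(z)-F(z')|\le CK^{-1}|F|^*(z).
\end{equation}
The constants in \eqref{eq:max}--\eqref{eq:cauchy} are absolute.

Now let $f=|F_x|^t$ with $t\in\{q,2\}$. By \eqref{eq:cauchy} and \eqref{eq:max},
\[
 \mu_j(f)\le\nu_j(f)+CK^{-q}\mu_{j+1}(f).
\]
Take $K$ so large that $CK^{-q}\le4^{-m}/2$. Since $\mu_j(f)=O(4^{jm})$ by \eqref{eq:pars}, iteration yields
\[
 \mu_j(f)\le\sum_{i\ge0}(4^{-m}/2)^i\,\nu_{j+i}(f).
\]
This proves the last assertion. Together with \eqref{eq:up} it also gives \eqref{eq:besov} and
\[
 \sum_{j,l}|\langle x,u_{j,l}\rangle|^2\asymp\sum_j4^{-jm}\nu_j(|F_x|^2)\asymp\sum_j4^{-jm}\mu_j(|F_x|^2)\asymp\|x\|^2,
\]
where the last step uses $\sum_j4^{-jm}r_j^{2k-2}\asymp k^{-2m}$.
\end{proof}

From now on $K\ge K_0$, where $K_0$ will be enlarged once in Section~\ref{sec:upper}. Split $\Reg=\Reg_{\le N}+\Reg_{>N}$ according to whether $2^j\le N$ or $2^j>N$. From \eqref{eq:pars}, \eqref{eq:up} and H\"older's inequality we get
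\begin{equation}\label{eq:HT}
 \Reg_{\le N}(x)\le CN^{qb-\lambda}\|x\|_{-a}^q,\quad
 \Reg_{>N}(x)\le CN^{-\lambda}\|x\|_m^q,\quad
 \Reg(x)\le C\|x\|_m^q .
\end{equation}

\subsection{Convergence rates and their limits}

The penalty is weakly lower semi-continuous, and $\Reg(x)\ge c\|x\|^q$ by the frame property. Hence minimizers exist, and we fix an arbitrary selection $\xad$. Each $u_{j,l}$ lies in the range of $A^*$, because
\[
 |\langle x,u_{j,l}\rangle|\le\underline c^{-1}\|u_{j,l}\|_a\|Ax\|.
\]
Moreover, every smooth solution has finite penalty by \eqref{eq:HT}. Thus the range and summability conditions of \cite{AHR} are satisfied.

Given $\tau>1$, $0<\theta<1$ and $\alpha_0>0$, the \emph{sequential discrepancy principle} (SDP) used in \cite{AHR} selects $\alpha_*\in\{\theta^n\alpha_0:n\in\mathbb Z\}$ with
\[
 \|Ax_{\alpha_*}^\delta-\yd\|\le\tau\delta<\|Ax_{\alpha_*/\theta}^\delta-\yd\|.
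\]
Such a parameter exists if $\xdag\ne0$ and $\delta$ is small. Indeed, the residual tends to $\|\yd\|$ as $\alpha\to\infty$, and its upper limit as $\alpha\to0$ is at most $\delta$, since $\Reg$ is finite on a dense set. We study the worst-case errors
\[
 \Eopt(\delta)=\sup_{\|\yd-y\|\le\delta}\ \inf_{\alpha>0}\|\xad-\xdag\|,\qquad
 \Esdp(\delta)=\sup_{\|\yd-y\|\le\delta}\|x_{\alpha_*}^\delta-\xdag\|.
\]
A lower bound for $\Eopt$ applies to every parameter choice, even to one that knows $\xdag$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $0<q\le1$, $\lambda>0$ and $K\ge K_0$, and let $\gamma$ be given by \eqref{eq:gamma}.
\begin{itemize}
\item[(i)] For all factors $c_{j,l}\in[\frac12,2]$ and every $\xdag\in X\setminus\{0\}$,
\[
 \limsup_{\delta\to0}\frac{\Eopt(\delta)}{\delta^{\gamma/(\gamma+a)}}>0,\qquad
 \limsup_{\delta\to0}\frac{\Esdp(\delta)}{\delta^{1-a/\gamma}}>0 .
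\]
\item[(ii)] There are factors $c_{j,l}=1+O(1/K)$, independent of $A$, with the following property. If $e_1$ is an eigenelement of $A^*A$, as it is for convolution operators, then for $\xdag=e_1$
\[
 \Eopt(\delta)=O\big(\delta^{\gamma/(\gamma+a)}\big),\qquad
 \Esdp(\delta)=O\big(\delta^{1-a/\gamma}\big).
\]
The first rate is achieved by the a priori choice $\alpha=\delta^{\gamma/(\gamma+a)}$.
\end{itemize}
\end{theorem}

\begin{remark}
Consider Symm's equation on a circle with $q=m=1$ and unit weights, so that $a=1$ and $\gamma=7/2$. In the Fourier basis, $\xdag=e_1$ is recovered at the rate $\delta$. In the frame, its coefficients beyond level $J$ sum to order $2^{-J/2}$, and the norms of the source elements up to level $J$ sum to order $4^J$. The index function of \cite[Sect.~4]{AHR} is therefore of order
\[
 \inf_J\,(2^{-J/2}+4^J\delta)\asymp\delta^{1/5}.
\]
For the frame in (ii), the resulting norm rate can be improved to $\delta^{5/7}$ under the SDP and to $\delta^{7/9}$ under the best parameter choice. No nonzero solution admits a further improvement.
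\end{remark}

\begin{remark}
The formal value $\gamma=2a$ gives the classical exponents $2/3$ and $1/2$. Since $\Reg(x)^{1/q}\ge c\|x\|$, Item (i) also limits the rates in the error measure $\Reg(\xad-\xdag)$ of \cite{AHR}. Finally, by Lemma~\ref{lem:frame} no nonzero minimizer has a finitely supported sequence of frame coefficients. The sparsity of this sequence, stated in \cite[Sect.~5.2]{AHR}, thus fails for general frames. The error estimates given there do not depend on it.
\end{remark}

\section{Analytic multipliers and saturation}\label{sec:lower}

In this section $\xdag\neq0$ is fixed, and constants may depend on $\xdag$, $A$ and the frame. Define $S:X\to X$ by $F_{Sx}(z)=zF_x(z)$, that is, $Se_k=(k/(k+1))^me_{k+1}$. This operator is a contraction for $\|\cdot\|$ and for $\|\cdot\|_{-a}$, and
\begin{equation}\label{eq:shift}
 \|S^Nx\|_{-a}^2=\sum_{k\ge1}k^{2m}(k+N)^{-2b}|\hat x_k|^2 .
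\end{equation}

Put $\Lambda(n)=\|P_n\xdag\|_m$. We shall build noise from $L$ out of $d$ shifts of $\xdag$, spaced $M$ frequencies apart. For $M,d,L\in\N$ with $L\le d$ and $\Lambda(M)>0$, let
\[
 N=dM,\qquad \sigma=\|S^N\xdag\|_{-a},\qquad \Gamma=\frac{L\,\sigma\,(2N)^b}{\Lambda(M)} .
\]
By \eqref{eq:shift} we have $\sigma\ge(2N)^{-b}\Lambda(M)$, so $\Gamma\ge1$. Since $\Lambda$ is non-decreasing, its positive values are bounded away from zero. Finally, let $k_0=4+2m/a$.

\subsection{A lower bound at one noise level}

\begin{proposition}\label{pro:key}
There are $c_0,c_1>0$, independent of $M,d,L$, with the following property. If
\begin{equation}\label{eq:cond}
 0<\delta\le\rho\le c_0\Lambda(M)N^{-\gamma}\Gamma^{-4}
 \qquad\text{and}\qquad \binom dL\ge\delta^{-k_0-3},
\end{equation}
then there are data with $\|\yd-y\|\le\delta$ such that, for all $\alpha>0$, every minimizer $x$ of $T_\alpha^\delta$ with $\|Ax-\yd\|\le\rho$ satisfies
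\[
 \|x-\xdag\|\ge c_1N^a\delta/\Gamma .
\]
\end{proposition}

As in the classical saturation proofs \cite{Groetsch,Neubauer}, a small residual forces $\alpha$ to be small, and high-frequency noise then passes into the solution. To carry this out without a formula for the minimizers, we need to control their fine-scale coefficients.

\begin{lemma}\label{lem:tail}
Let $x\ne0$ minimize $T_\alpha^\delta$, with $\|Ax-\yd\|\le\rho$. Then
\begin{equation}\label{eq:alpha}
 q\alpha\Reg(x)\le\rho\|Ax\|,\qquad \alpha\le C\rho\|Ax\|^{1-q}.
\end{equation}
Moreover, for all $N\in\N$ and $0<t\le1$, with $s=\|S^Nx\|_{-a}$,
\begin{equation}\label{eq:tail}
 \alpha\Reg(S^Nx)\le C\big(\alpha t^{q-1}N^{qb-\lambda}s^q+\rho s+ts^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $t\mapsto T_\alpha^\delta(tx)$ at $t=1$ gives $q\alpha\Reg(x)=\re\langle\yd-Ax,Ax\rangle$. Since $\Reg(x)\ge c\|Ax\|^q$, this proves \eqref{eq:alpha}.

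Write $x=v+w$ with $v=P_Nx$. By \eqref{eq:shift}, $\|v\|_m\le(2N)^bs$ and $\|w\|_{-a}\le2^bs$. We compare $x$ with $x-tw=(1-t)x+tv$, using the first expression on the coarse levels and the second on the fine levels. The $q$-triangle inequality, \eqref{eq:HT} and $(1-t)^q\le1-qt$ give
\begin{align*}
 \Reg(x-tw)&\le\Reg_{\le N}(x)+t^q\Reg_{\le N}(w)+(1-t)^q\Reg_{>N}(x)+t^q\Reg_{>N}(v)\\
 &\le\Reg(x)-qt\,\Reg_{>N}(x)+Ct^qN^{qb-\lambda}s^q .
\end{align*}
The misfit increases by at most $C(t\rho s+t^2s^2)$. By minimality, $\alpha\Reg_{>N}(x)$ is therefore bounded by the right-hand side of \eqref{eq:tail}. It remains to note that $\Reg(S^Nx)\le CN^{qb-\lambda}s^q+\Reg_{>N}(x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:key}]
Let $\kappa=\rho N^\gamma/\Lambda(M)$, so that $\kappa\le c_0\Gamma^{-4}$. From $(2N)^{-b}\Lambda(M)\le\sigma\le\|\xdag\|$, $\Lambda(M)\ge c$ and $\gamma>b$ we obtain
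\begin{equation}\label{eq:small}
 \rho/\sigma\le C\kappa,\qquad \rho N^{qb-\lambda}\sigma^{q-2}\le C\kappa,\qquad \delta\le\rho\le C\kappa .
\end{equation}
The constants $c,C$ in this proof do not depend on $c_0$, which is taken small enough at several points.

\smallskip\emph{Step 1: the data.}
Let $\varepsilon=\delta/(\overline cL\sigma)$. Then $\varepsilon L\le1$ by \eqref{eq:small}. For each $L$-element subset $I$ of $\{d,\dots,2d-1\}$ put
\[
 h_I=\varepsilon\sum_{i\in I}S^{iM}\xdag,\qquad y_I=y+Ah_I .
\]
Then $\|y_I-y\|\le\delta$. Let $h$ be one of the $h_I$, or the difference of two of them with different index sets. If $i$ is the smallest index that occurs in $h$ after cancellation, then $h$ agrees with $\pm\varepsilon S^{iM}\xdag$ at the frequencies $iM+1,\dots,iM+M\le2N$. Hence
\begin{equation}\label{eq:sep}
 \|Ah\|\ge\underline c\,\varepsilon(2N)^{-b}\Lambda(M)\ge c\,\delta/\Gamma .
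\end{equation}
Moreover $P_Nh=0$, so Assumption~\ref{ass} gives $\|A^*Ah\|\le CN^{-a}\|Ah\|$.

Suppose that for each $I$ there are $\alpha_I>0$ and a corresponding minimizer $x_I$ for the data $y_I$, with residual at most $\rho$ and $\|x_I-\xdag\|\le E$. We shall find $h$ as above and $v\in X$ with
\begin{equation}\label{eq:goal}
 \|v\|\le2E,\qquad \re\langle Av,Ah\rangle\ge\tfrac18\|Ah\|^2 .
\end{equation}
This implies $E\ge cN^a\|Ah\|\ge cN^a\delta/\Gamma$. For smaller $E$ the supposition must then fail for some $I$, which proves the proposition.

Note that $\|A(x_I-\xdag)\|\le2\rho$. For small $c_0$ we thus have $x_I\ne0$, and \eqref{eq:alpha} yields $\alpha_I\le C\rho$ and $\alpha_I\Reg(x_I)\le C$.

\smallskip\emph{Step 2: very small parameters.}
Assume that $\alpha_I\le\delta^{k_0}$ for some $I$. Compare $x_I$ with $P_n(\xdag+h_I)$, where $n=\lceil\delta^{-2/a}\rceil$. Since $\|h_I\|\le\|\xdag\|$, \eqref{eq:HT} gives
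\[
 \|Ax_I-y_I\|^2\le C(n^{-2a}+\alpha_In^{qm})\le C\delta^4 .
\]
As $\delta\Gamma\le Cc_0$, \eqref{eq:sep} shows that $\|A(x_I-\xdag)-Ah_I\|\le\frac12\|Ah_I\|$. So \eqref{eq:goal} holds with $v=x_I-\xdag$ and $h=h_I$.

\smallskip\emph{Step 3: two nearly equal parameters.}
In the remaining case $\Reg(x_I)\le C\delta^{-k_0}$ for all $I$. By \eqref{eq:cond} and the pigeonhole principle, there are $I\ne I'$ whose parameters $\alpha,\alpha'$ differ by at most $C\delta^{k_0+3}$. Denote the associated functionals by $T,T'$ and their minimizers by $x,x'$. Put
\[
 \psi(z)=\frac\varepsilon2\Big(\sum_{i\in I'}z^{iM}-\sum_{i\in I}z^{iM}\Big),\qquad
 h=h_{I'}-h_I=2\psi(S)\xdag,\qquad g=\psi(S)x .
\]
Then $|\psi(z)|\le\varepsilon L|z|^N$ and $F_{x\pm g}=(1\pm\psi)F_x$. In particular $\Reg(x\pm g)\le2\Reg(x)$. For complex $\zeta$, concavity gives
\[
 |1+\zeta|^q+|1-\zeta|^q\le2(1+|\zeta|^2)^{q/2}\le2+|\zeta|^2 .
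\]
Consequently
\begin{equation}\label{eq:second}
 \Delta:=\Reg(x+g)+\Reg(x-g)-2\Reg(x)\le(\varepsilon L)^2\,\Reg(S^Nx).
\end{equation}
We have $\|S^Nx\|_{-a}\le\sigma+C\rho\le2\sigma$. Thus \eqref{eq:tail} with $t=\sqrt\kappa$, together with $\alpha\le C\rho$ and \eqref{eq:small}, gives
\begin{equation}\label{eq:Delta}
 \alpha\Delta\le C\delta^2\big(\kappa t^{q-1}+\kappa+t\big)\le C\delta^2\sqrt\kappa .
\end{equation}

\smallskip\emph{Step 4: comparison of the two minimizers.}
We have
\[
 T(x+g)+T(x-g)-2T(x)=\|Ag\|^2+\alpha\Delta .
\]
Since $T(x)\le T(x-g)$ and $T(x)\le T(x')$, it follows that
\[
 T(x+g)-T(x')\le\|Ag\|^2+\alpha\Delta .
\]
Add the inequality $T'(x')-T'(x+g)\le0$. Up to a constant, $T-T'$ equals $\re\langle A\,\cdot\,,Ah\rangle+(\alpha-\alpha')\Reg$. We therefore obtain
\begin{align*}
 \re\langle A(x'-x),Ah\rangle&\ge\re\langle Ag,Ah\rangle-\|Ag\|^2-\alpha\Delta-C\delta^3\\
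 &=\tfrac14\|Ah\|^2-\|A(g-\tfrac12h)\|^2-\alpha\Delta-C\delta^3 .
\end{align*}
Here $g-\frac12h=\psi(S)(x-\xdag)$, so $\|A(g-\frac12h)\|\le C\varepsilon L\rho\le C\delta\kappa$. By \eqref{eq:small} and \eqref{eq:Delta}, the three subtracted terms sum to at most $C\delta^2\sqrt\kappa\le C\sqrt{c_0}\,\delta^2\Gamma^{-2}$. For small $c_0$, \eqref{eq:sep} now gives \eqref{eq:goal} with $v=x'-x$.
\end{proof}

\subsection{Choice of the noise levels}

The factor $\Gamma$ need not be bounded for rough solutions. The next lemma shows that the growth of $\Lambda$ compensates for it.

\begin{lemma}\label{lem:scales}
For every $B\ge1$ there are a constant $C$ and a sequence of triples $(M,d,L)$ with $N\to\infty$ such that
\[
 \binom dL\ge N^B,\qquad \Gamma^B\le C\Lambda(M),\qquad \Gamma\le C(\log N)^{m+1}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:shift},
\[
 N^{2b}\sigma^2\le\Lambda(N)^2+\sum_{i\ge0}4^{-ib}\Lambda(2^{i+1}N)^2 .
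\]
Since $b>m$, we have $\Gamma\le CLD$ whenever
\begin{equation}\label{eq:D}
 \Lambda(n)\le D\,\Lambda(M)(n/N)^m\qquad\text{for all }n\ge N.
\end{equation}

Suppose first that $\Lambda(n)/(\log n)^\ell\to0$ for some $\ell>0$. Then there are arbitrarily large $M$ such that $\Lambda(n)\le\Lambda(M)(\log n/\log M)^\ell$ for all $n\ge M$. Take $d=M$ and a fixed integer $L>2B$. For $n\ge N=M^2$ and $M\ge3$ we have $\log n/\log M\le2+\log(n/N)$, so \eqref{eq:D} holds with $D$ independent of $M$. Hence $\Gamma$ is bounded, and $\binom ML\ge N^B$ for large $M$.

Otherwise, with $\ell=(m+1)B$, there are arbitrarily large $n_0$ with $\Lambda(n_0)\ge(\log n_0)^\ell$. Since $\xdag\in X$, dominated convergence gives $\Lambda(n)/n^m\to0$. Let $M$ maximize this quotient over $n\ge n_0$. For large $n_0$,
\[
 \Lambda(M)\ge(M/n_0)^m(\log n_0)^\ell\ge(\log M)^\ell .
\]
Take $L=\lceil2B\log_2M\rceil$ and $d=2L$. Then \eqref{eq:D} holds with $D=d^m$, so $\Gamma\le C(\log M)^{m+1}$ and $\Gamma^B\le C\Lambda(M)$. Finally $\binom dL\ge2^L\ge M^{2B}\ge N^B$ for large $M$.
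\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,{\rm(i)}]
Apply Lemma~\ref{lem:scales} with
\[
 B>\max\{4+\gamma/a,\ (\gamma+a)(k_0+3)\},
\]
and put $\rho=c_0\Lambda(M)N^{-\gamma}\Gamma^{-4}$. Along the sequence, $\rho\le CN^{m-\gamma}\to0$. Moreover $\rho\ge cN^{-\gamma}\Gamma^{\gamma/a}$, that is,
\begin{equation}\label{eq:rho}
 \rho^{-a/\gamma}\le CN^a/\Gamma .
\end{equation}
Let $\rho^{1+a/\gamma}\le\delta\le\rho$. Then $\delta\ge cN^{-\gamma-a}$, so \eqref{eq:cond} holds for large $N$. Proposition~\ref{pro:key} and \eqref{eq:rho} provide data for which every minimizer with residual at most $\rho$ has error at least $c\,\delta\rho^{-a/\gamma}$.

The choice $\delta=\rho/\tau$ gives $\Esdp(\delta)\ge c\,\delta^{1-a/\gamma}$. For $\delta=\rho^{1+a/\gamma}$ the error bound equals $c\rho$. A minimizer with residual larger than $\rho$ has error at least $(\rho-\delta)/\|A\|\ge c\rho$ as well. Hence $\Eopt(\delta)\ge c\rho=c\,\delta^{\gamma/(\gamma+a)}$.
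\end{proof}

\section{Sharpness for convex and non-convex penalties}\label{sec:upper}

\subsection{Normalization of the frame}

We have $F_{e_1}=1$. We shall choose the factors $c_{j,l}$ so that the discrete measure in \eqref{eq:R} has the mean value property for harmonic functions. Discrete measures of this kind go back to Wolff \cite{Wolff}. We need a quantitative sub-mean value inequality for $|F|^q$ in addition. Its continuous counterpart, \eqref{eq:PL} below, is a form of complex uniform convexity (cf.~\cite{DGT}). For complex $\zeta$ let
\[
 \omega(\zeta)=(1+|\zeta|^2)^{q/2}-1\asymp\min\{|\zeta|^2,|\zeta|^q\}.
\]

\begin{proposition}\label{pro:mean}
If $K_0(m,q,\beta)$ is large enough and $K\ge K_0$, then there are factors $c_{j,l}\in[\frac12,2]$ with $\sup_{j,l}|c_{j,l}-1|=O(1/K)$ such that
\begin{equation}\label{eq:growth}
 \Reg(e_1+v)-\Reg(e_1)\ge c\sum_{j\ge0}2^{-j\lambda}\nu_j\big(\omega(F_v)\big)
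 \qquad\text{for all }v\in X,\ v\perp e_1 .
\end{equation}
\end{proposition}

\begin{proof}
All constants in this proof are independent of $j$ and $K$. Derivatives on circles are taken with respect to the angle.

\smallskip\emph{Step 1: construction.}
We define smooth functions $p_j$ on the circles $|z|=r_j$ with $|p_j-1|\le\frac12$ and $|p_j'|\le2^j$, starting from $p_0=1$. Given $p_j$, let
\[
 Q_j(f)=\nu_j(p_jf)-\mu_j(p_jf).
\]
For $|z|=r_j$ and $|\zeta|=r_{j+1}$ let $\Pi_j(z,\zeta)=(r_{j+1}^2-r_j^2)/|\zeta-z|^2$ be the Poisson kernel, and put
\[
 p_{j+1}(\zeta)=1-2^\lambda Q_j\big(\Pi_j(\cdot,\zeta)\big).
\]
The kernel has mean one and depends only on the difference of the two angles. Since $r_{j+1}-r_j\ge2^{-j}/6$, it satisfies $|\Pi_j'|\le C2^j\Pi_j$ and $|\Pi_j''|\le C4^j\Pi_j$. The elementary bound
\[
 |\nu_j(f)-\mu_j(f)|\le\frac{2\pi}{K2^j}\,\mu_j(|f'|)
\]
therefore gives $|p_{j+1}-1|\le C/K$ and $|p_{j+1}'|\le C2^j/K$. For large $K$ the induction continues, and we set $c_{j,l}=p_j(z_{j,l})^{1/q}$.

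We may assume $\Reg(e_1+v)<\infty$. Let $U=|1+F_v|^q$, and let $H_j$ be the harmonic function in $|z|<r_{j+1}$ with the same boundary values as $U$. By construction,
\[
 \mu_{j+1}\big((p_{j+1}-1)U\big)=-2^\lambda Q_j(H_j).
\]
Since $\nu_j(p_jU)=\mu_j(U)+Q_j(U)+\mu_j((p_j-1)U)$, it follows that
\begin{equation}\label{eq:identity}
 K^{-1}\Reg(e_1+v)=\sum_j2^{-j\lambda}\mu_j(U)-\sum_j2^{-j\lambda}Q_j(H_j-U).
\end{equation}
All series involved converge absolutely by \eqref{eq:besov}. For $v=0$ we get $K^{-1}\Reg(e_1)=\sum_j2^{-j\lambda}$.

\smallskip\emph{Step 2: the circular means.}
The Laplacian of $\omega$ equals $2q(1+|\zeta|^2)^{q/2-2}(1+\frac q2|\zeta|^2)$, which lies between $0$ and $2q(1+|\zeta|^2)^{q/2-1}$. The distributional Laplacian of $|1+\zeta|^q$ is
\[
 q^2|1+\zeta|^{q-2}\ge\tfrac12q^2(1+|\zeta|^2)^{q/2-1}.
\]
Hence $\Omega:=\omega(F_v)$ and $U-\frac q4\Omega$ are subharmonic. As $F_v(0)=0$,
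\begin{equation}\label{eq:PL}
 \mu_j(U)-1\ge\tfrac q4\,\mu_j(\Omega)\ge0 .
\end{equation}

\smallskip\emph{Step 3: the quadrature errors.}
Put $W=H_j-U$, which is nonnegative because $U$ is subharmonic. With the notation from the proof of Lemma~\ref{lem:frame}, we claim that
\begin{equation}\label{eq:osc}
 |W(z')-W(z)|\le CK^{-q}\big(W(z)+\Omega^*(z)\big),\qquad |z|=r_j .
\end{equation}
Let $t=|F_v|^*(z)$, so that $\Omega^*(z)=\omega(t)$. On $D_j(z)$ put $\Phi=U-1-q\re F_v$ if $t\le\frac12$, and $\Phi=U$ if $t>\frac12$. In both cases $W+\Phi$ is harmonic, and
\[
 |\Phi|\le C_1\omega(t)\ \text{ on }D_j(z),\qquad |\Phi(z')-\Phi(z)|\le CK^{-q}\omega(t).
\]
For $t\le\frac12$ this follows from \eqref{eq:cauchy}, because the gradient of $|1+\zeta|^q-1-q\re\zeta$ is $O(|\zeta|)$ for $|\zeta|\le\frac12$. For $t>\frac12$ it follows from \eqref{eq:cauchy} and $|U(z')-U(z)|\le|F_v(z')-F_v(z)|^q$. By Harnack's inequality, the values of the nonnegative harmonic function $W+\Phi+C_1\omega(t)$ at $z$ and $z'$ differ by at most $CK^{-1}(W(z)+\omega(t))$. This proves \eqref{eq:osc}.

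We also have $|p_j(z')-p_j(z)|\le\pi/K$ and $\mu_j(W)=\mu_{j+1}(U)-\mu_j(U)$. Integrating \eqref{eq:osc} and using \eqref{eq:max} and \eqref{eq:PL}, we find
\[
 |Q_j(W)|\le CK^{-q}\big(\mu_j(W)+\mu_{j+1}(\Omega)\big)\le CK^{-q}\big(\mu_{j+1}(U)-1\big).
\]
Thus \eqref{eq:identity} gives
\[
 K^{-1}\big(\Reg(e_1+v)-\Reg(e_1)\big)\ge(1-C2^\lambda K^{-q})\sum_j2^{-j\lambda}\big(\mu_j(U)-1\big).
\]
For large $K$, \eqref{eq:growth} follows from \eqref{eq:PL} and from \eqref{eq:up} applied to $\Omega$.
\end{proof}

\subsection{The error estimate}

\begin{proposition}\label{pro:upper}
Take the frame from Proposition~\ref{pro:mean}. Let $\xdag=e_1$ be an eigenelement of $A^*A$, and put $\rho=\|A\xad-\yd\|$. Then $\rho\le\delta+C\alpha$. If $\rho+\delta$ is small enough, then
\[
 \|\xad-\xdag\|\le C\big(\rho+\delta+\delta\alpha^{-a/\gamma}+(\delta^2/\alpha)^{1/q}\big).
\]
\end{proposition}

\begin{proof}
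Write $x=\xad=\zeta e_1+v$ with $v\perp e_1$. Then $Av\perp Ae_1$, and hence $|1-\zeta|\le C(\rho+\delta)$. By \eqref{eq:growth} and homogeneity, $\Reg(x)\ge\Reg(\zeta e_1)=|\zeta|^q\Reg(e_1)$. So $T_\alpha^\delta(x)\le T_\alpha^\delta(e_1)$ implies
\[
 \rho^2-\delta^2\le2\alpha\Reg(e_1)(1-|\zeta|^q)\le C\alpha|1-\zeta|\le C\alpha(\rho+\delta),
\]
which proves the first assertion.

Next compare $x$ with $(\re\zeta)e_1$. The difference $w=x-(\re\zeta)e_1$ satisfies $\re\langle Aw,Ae_1\rangle=0$ and $\|Av\|\le\|Aw\|$. Since $\Reg((\re\zeta)e_1)\le\Reg(\zeta e_1)$, minimality gives
\[
 \tfrac12\|Aw\|^2-\delta\|Aw\|+\alpha\big(\Reg(x)-\Reg(\zeta e_1)\big)\le0 .
\]
Hence $\|Av\|\le2\delta$ and $\Reg(x)-\Reg(\zeta e_1)\le\delta^2/(2\alpha)$. For small $\rho+\delta$ we have $\frac12\le|\zeta|\le2$, and \eqref{eq:growth} applied to $v/\zeta$ yields
\[
 G:=\sum_j2^{-j\lambda}\nu_j\big(\min\{|F_v|^2,|F_v|^q\}\big)\le C\delta^2/\alpha .
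\]
Let $N=\alpha^{-1/\gamma}$, and split the sum
\[
 \sum_{j,l}|\langle v,u_{j,l}\rangle|^2\asymp\sum_j4^{-jm}\nu_j(|F_v|^2)
\]
into three parts. The levels with $2^j\le N$ contribute at most $CN^{2a}\|v\|_{-a}^2\le CN^{2a}\delta^2$, by \eqref{eq:pars} and \eqref{eq:up}. The nodes with $2^j>N$ and $|F_v|\le1$ contribute at most $CN^{\lambda-2m}G\le CN^{2a}\delta^2$. The remaining nodes contribute at most $CG^{2/q}$, because the $\ell^2$-norm is dominated by the $\ell^q$-quasi-norm and the weights are at least one. The frame property now gives the required bound for $\|v\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,{\rm(ii)}]
For $\alpha=\delta^{\gamma/(\gamma+a)}$ we have $\rho\le C\alpha$ and $\delta\alpha^{-a/\gamma}=\alpha$, so the error is $O(\alpha)$. For the SDP we have $\rho\le\tau\delta$. The first assertion of Proposition~\ref{pro:upper} gives $\tau\delta<\delta+C\alpha_*/\theta$. Hence $\alpha_*\ge c\delta$, and the error is $O(\delta^{1-a/\gamma})$.
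\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Real frames without weights}

The general theory in \cite{AHR} is formulated for real Hilbert spaces, and one might suspect that saturation is an effect of complex scalars. This is not so. Regard $X$ and $Y$ as real Hilbert spaces with the inner products $\re\langle\cdot,\cdot\rangle$. Let
\begin{equation}\label{eq:real}
 q=1,\qquad \beta>2a+\tfrac12,\qquad m>\beta+\tfrac12,
\end{equation}
so that $\gamma=2a+m+\beta+\frac12$. With $n_j=\lceil4^{j\beta}\rceil+1$, we replace each $u_{j,l}$ by $n_j$ rotated copies of norm $\asymp2^{-j\beta}$,
\[
 \tilde u_{j,l,n}=\ii\,2^{j\beta}\tan\Big(\frac{\pi}{2n_j}\Big)\,e^{\pi\ii n/n_j}\,u_{j,l},\qquad 0\le n<n_j .
\]

\begin{theorem}
Let Assumption~\ref{ass} and \eqref{eq:real} hold, and let $K\ge K_0$. Then $\{\tilde u_{j,l,n}\}$ is a frame in the real Hilbert space $X$, contained in the range of $A^*$. Both assertions of Theorem~\ref{thm:main} hold for the unweighted penalty
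\[
 \tilde\Reg(x)=\sum_{j,l,n}|\re\langle x,\tilde u_{j,l,n}\rangle| .
\]
\end{theorem}

\begin{proof}
The range condition is inherited from the $u_{j,l}$. The frame property follows from
\[
 \sum_n|\re\langle x,\tilde u_{j,l,n}\rangle|^2
 =\frac{n_j}2\,4^{j\beta}\tan^2\Big(\frac\pi{2n_j}\Big)|\langle x,u_{j,l}\rangle|^2\asymp|\langle x,u_{j,l}\rangle|^2 .
\]
Summing the absolute values instead gives $\tilde\Reg(x)=\sum_{j,l}2^{j\beta}|\langle x,u_{j,l}\rangle|_j$. Here $|\cdot|_j$ is the norm on the plane that is invariant under rotation by $\pi/n_j$ and satisfies
\[
 |e^{\ii\phi}|_j=\frac{\cos(\phi-\pi/(2n_j))}{\cos(\pi/(2n_j))},\qquad 0\le\phi\le\pi/n_j .
\]
Thus $|\zeta|\le|\zeta|_j\le\sqrt2|\zeta|$, with equality on the left for real $\zeta$, and $|\zeta|_j-|\zeta|$ has Lipschitz constant at most $C4^{-j\beta}$.

In particular $\tilde\Reg\ge\Reg$, with equality on real multiples of $e_1$. These are the only competitors used in the proof of Proposition~\ref{pro:upper}. That proof, and hence assertion (ii), remains valid.

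For (i), the proof of Lemma~\ref{lem:tail} applies to $\tilde\Reg$ with different constants. The only other change occurs in \eqref{eq:second}, whose right-hand side acquires the additional term
\[
 C\varepsilon L\sum_j2^{-j\lambda}4^{-j\beta}r_j^N\nu_j(|F_x|)
 \le C\varepsilon LN^{-2\beta}\,\tilde\Reg(S^{N'}x),\qquad N'=\lfloor N/2\rfloor .
\]
Here we used $4^{-j\beta}r_j^{N/2}\le CN^{-2\beta}$. By \eqref{eq:shift}, $\|S^{N'}x\|_{-a}\le2^b\|S^Nx\|_{-a}\le C\sigma$. Letting $t\to0$ in \eqref{eq:tail}, which is possible for $q=1$, gives $\alpha\tilde\Reg(S^{N'}x)\le C\rho N^{b-\lambda}\sigma$. Since $b-\lambda=a+\beta+\frac12$, the bound for $\alpha\Delta$ increases by at most $C\delta\rho N^{a+1/2-\beta}$.

For the parameters used in the proof of Theorem~\ref{thm:main}\,(i) we have $\rho/\delta\le CN^a$ by \eqref{eq:rho}, and $\Gamma\le C(\log N)^{m+1}$ by Lemma~\ref{lem:scales}. The increase is therefore at most $C\delta^2N^{2a+1/2-\beta}=o(\delta^2\Gamma^{-2})$. For large $N$ it is absorbed in Step~4 of the proof of Proposition~\ref{pro:key}, and the rest of the argument is unchanged.
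\end{proof}

\subsection{Other normalizations and other frames}

The lower bounds hold for all factors $c_{j,l}\in[\frac12,2]$, but we have proved their sharpness only for the factors of Proposition~\ref{pro:mean}. We do not know whether the choice $c_{j,l}=1$ saturates earlier. It would also be of interest to treat Gabor frames with a Gaussian window. Their coefficients are weighted samples of entire functions, so nonconstant bounded multipliers are not available, and the argument of Section~\ref{sec:lower} does not apply as it stands.

\begin{thebibliography}{99}

\bibitem{AHR}
S.~W. Anzengruber, B.~Hofmann, and R.~Ramlau.
On the interplay of basis smoothness and specific range conditions occurring in sparsity regularization.
{\em Inverse Problems}, 29:125002, 2013. Section numbers refer to the preprint arXiv:1307.7493.

\bibitem{BFH}
M.~Burger, J.~Flemming, and B.~Hofmann.
Convergence rates in $\ell^1$-regularization if the sparsity assumption fails.
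{\em Inverse Problems}, 29:025013, 2013.

\bibitem{CR}
R.~R. Coifman and R.~Rochberg.
Representation theorems for holomorphic and harmonic functions in $L^p$.
{\em Ast\'erisque}, 77:11--66, 1980.

\bibitem{DGT}
W.~J. Davis, D.~J.~H. Garling, and N.~Tomczak-Jaegermann.
The complex convexity of quasi-normed linear spaces.
{\em J. Funct. Anal.}, 55:110--150, 1984.

\bibitem{FG}
J.~Flemming and D.~Gerth.
Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization.
{\em J. Inverse Ill-Posed Probl.}, 26:85--94, 2018.

\bibitem{FH}
J.~Flemming and M.~Hegland.
Convergence rates in $\ell^1$-regularization when the basis is not smooth enough.
{\em Appl. Anal.}, 94:464--476, 2015.

\bibitem{FrH}
J.~Frikel and M.~Haltmeier.
Sparse regularization of inverse problems by operator-adapted frame thresholding.
arXiv:1909.09364, 2019.

\bibitem{GKM}
M.~Genzel, G.~Kutyniok, and M.~M\"arz.
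$\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed?
arXiv:1710.04952, 2017.

\bibitem{Groetsch}
C.~W. Groetsch.
{\em The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind}.
Pitman, Boston, 1984.

\bibitem{Haltmeier}
M.~Haltmeier.
Stable signal reconstruction via $\ell^1$-minimization in redundant, non-tight frames.
{\em IEEE Trans. Signal Process.}, 61:420--426, 2013.

\bibitem{MH}
P.~Miller and T.~Hohage.
Maximal spaces for approximation rates in $\ell^1$-regularization.
{\em Numer. Math.}, 149:341--374, 2021.

\bibitem{NDEG}
S.~Nam, M.~E. Davies, M.~Elad, and R.~Gribonval.
The cosparse analysis model and algorithms.
{\em Appl. Comput. Harmon. Anal.}, 34:30--56, 2013.

\bibitem{Neubauer}
A.~Neubauer.
On converse and saturation results for Tikhonov regularization of linear ill-posed problems.
{\em SIAM J. Numer. Anal.}, 34:517--527, 1997.

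\bibitem{Wolff}
J.~Wolff.
Sur les s\'eries $\sum A_k/(z-\alpha_k)$.
{\em C. R. Acad. Sci. Paris}, 173, 1921.

\end{thebibliography}
\end{document}
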